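# THE CLASSICAL STRONG LAWS FOR A PARTICLE FILTER WITH A FIXED POISSON SEED

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almost sure convergence of the bootstrap particle filter is studied at a fixed time, for unbounded functions and likelihoods. Such convergence depends on how filters with different numbers of particles share their random numbers. We drive multinomial resampling by fixed Poisson processes, which leaves the distribution of each filter unchanged. With this seed, the estimate converges with probability one whenever the optimal estimate exists. It obeys the law of the iterated logarithm whenever its asymptotic variance is finite. Under continuity and domination conditions, the convergence is uniform over compact sets of observations, inputs and parameters. All three statements are shown to be false for the customary seed, where resampling inverts the cumulative weights.

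**Keywords:** Nonlinear filters, particle filter, strong law of large numbers, law of the iterated logarithm, common random numbers

## 1. INTRODUCTION

Let the state $x_t$, the known input $u_t$ and the output $y_t$ be related by

$$x_{t+1}=f(x_t,u_t)+v_t,\tag{1a}$$
$$y_t=h(x_t,u_t)+e_t,\tag{1b}$$

where $x_0$ and all noise variables are independent and $e_t$ has density $p_e$. A particle filter with $N$ particles (Gordon *et al.* 1993) returns an approximation $\hat x_t^N$ of

$$\hat x_t=\mathrm E(x_t|y_{1:t}).\tag{2}$$

For averages of independent samples, almost sure convergence is completely understood. A first moment gives Kolmogorov's strong law. A moment of order $p\in(1,2)$ gives the Marcinkiewicz–Zygmund rate, and a second moment gives the Hartman–Wintner law of the iterated logarithm. We ask whether these laws hold for $\hat x_t^N$ under equally weak conditions.

For bounded functions and likelihoods, almost sure convergence is classical, see e.g., (Crisan and Doucet 2002, Del Moral 2004). Hu *et al.* (2007, 2008) treat the unbounded estimate (2). They require $|x|^4p_e(y-h(x,u))$ to be bounded in $x$, and they regenerate the particles when the sum of the likelihoods falls below a threshold. They ask whether this modification is needed. Further results under additional assumptions are given in (Mbalawata and Särkkä 2014, Rohrbach and Jack 2022). For merely integrable functions, convergence is known in probability (Douc and Moulines 2008).

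The almost sure results treat the filters for different $N$ as rows of a triangular array. That approach cannot reach a first moment: for independent rows, even ordinary averages need a second moment (Erdős 1949). One must therefore specify how the filters are related, and the obvious choice of reusing the same uniform random numbers fails, as Section 4 shows. There are algorithms that can be enlarged one particle at a time (Brockwell *et al.* 2010, Paige *et al.* 2014), but their distributions differ from that of the bootstrap filter.

Our main result is that, for a suitable seed, all three classical laws hold for the unmodified bootstrap filter at any fixed time. No regularity of the system is needed.

Under continuity and domination conditions, one seed also serves a whole compact set of observation records and models. Uniformity over *test functions* is treated in (Del Moral and Ledoux 2000). Uniformity over *models* meets the obstacle that resampling is discontinuous. Earlier work on this obstacle uses parameter grids (Olsson and Rydén 2008), smoothed resampling (Malik and Pitt 2011) or pairs of coupled filters (Jacob *et al.* 2016).

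## 2. A PARTICLE FILTER WITH A FIXED SEED

Fix $t$. Put $w_1=(x_0,v_0)$ and $w_s=v_{s-1}$ for $s\ge2$. The state $x_s$ is a function of the noise path $z_s=(w_1,\dots,w_s)$, and so is the likelihood

$$\rho_s(z_s)=p_e(y_s-h(x_s,u_s)).$$

We shall only use that the $w_s$ are independent and that $\rho_s$ is a finite, nonnegative, measurable function of $z_s$. In particular, no transition density is required.

Let $\mu$ be the distribution of $z_t$, and write $\mu(\psi)=\int\psi\,d\mu$. Define $G_0=1$ and

$$G_s=\rho_1\cdots\rho_s,\qquad L_s=\mu(G_s)=p(y_{1:s}).$$

The prediction and filtering distributions are

$$\eta_s(\psi)=\frac{\mu(G_{s-1}\psi)}{L_{s-1}},\qquad \pi_s(\psi)=\frac{\mu(G_s\psi)}{L_s}.\tag{3}$$

If $\phi$ is a component of $x_t$, then $\pi_t(\phi)$ is the corresponding component of $\hat x_t$.

The *seed* consists of the following independent objects, for $s\le t$ and $i\ge1$:

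- a copy $w_s^i$ of $w_s$;
- a Poisson process $\Pi_s^i$ of unit intensity on $\{1,2,\dots\}\times(0,\infty)\times(0,\infty)$.

The coordinates of a point $(j,r,\tau)$ are called its label, height and time. The point is *below* a finite weight vector $q=(q_1,\dots,q_N)$ if $j\le N$ and $r\le q_j$.

**Algorithm 1.** Particle filter with Poisson seed

1. Initialization: put $s=1$ and $z_1^i=w_1^i$.
2. Measurement update: put $q_j=\rho_s(z_s^j)$ for $j=1,\dots,N$. Stop if $s=t$.
3. Resampling: let $A^i$ be the label of the earliest point of $\Pi_{s+1}^i$ below $q$.
4. Time update: put $z_{s+1}^i=(z_s^{A^i},w_{s+1}^i)$.
5. Increase $s$ by one and return to step 2.

Only $i\le N$ is computed, but the rules define $z_s^i=z_s^i(N)$ for every $i$. The outputs are

$$\eta_s^N(\psi)=\frac1N\sum_{i=1}^N\psi(z_s^i),\quad \pi_s^N(\psi)=\frac{\eta_s^N(\rho_s\psi)}{\eta_s^N(\rho_s)},\quad L_s^N=\prod_{l=1}^s\eta_l^N(\rho_l).\tag{4}$$

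If all weights vanish, we put $A^i=1$ and $\pi_s^N=0$.

Points with label $j$ arrive below $q$ at rate $q_j$. Hence the $A^i$ are conditionally independent, with $P(A^i=j)=q_j/\sum_lq_l$. *For each $N$, Algorithm 1 is therefore the ordinary bootstrap filter with multinomial resampling.*

If the likelihood has a known bound and $N$ has a prescribed maximum, step 3 is rejection resampling (Murray *et al.* 2016) with one random stream per particle. In general, labels and heights can be divided into dyadic boxes, whose points are generated when needed. Sampling several distributions from one such stream is a known device, see (Kleinberg and Tardos 2002, Angel and Spinka 2019).

The useful feature of step 3 is that a small change in the weights, or in $N$, leaves most ancestors unchanged. The difficulty is that a changed particle may have an arbitrarily large weight, which affects all later generations.

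## 3. THE MAIN RESULTS

Throughout, probabilities refer to the seed, and $\phi$ is a real function of $z_t$. The first condition says that the optimal estimate exists.

**H1.** $0<L_s<\infty$ for $s\le t$, and $\pi_t(|\phi|)<\infty$.

If $\mathrm E|x_t|<\infty$, then H1 holds for the components of $x_t$ and almost every observation record. Define

$$\psi_s=\frac{L_{s-1}}{L_t}\,\mu\big(\rho_s\cdots\rho_t\,[\phi-\pi_t(\phi)]\,\big|\,z_s\big),\qquad \sigma^2=\sum_{s=1}^t\eta_s(\psi_s^2),\tag{5}$$

where $\mu(\cdot|z_s)$ integrates out $w_{s+1},\dots,w_t$. The number $\sigma^2$ is the usual asymptotic variance (Del Moral 2004).

**Theorem 1.** Consider Algorithm 1 and assume H1.

(a) With probability one, as $N\to\infty$,

$$\pi_t^N(\phi)\to\pi_t(\phi),\qquad L_t^N\to L_t.\tag{6}$$

(b) If $1<p<2$ and $\eta_s(|\psi_s|^p)<\infty$ for all $s\le t$, then

$$\pi_t^N(\phi)-\pi_t(\phi)=o(N^{1/p-1})\quad\text{w.p.1}.\tag{7}$$

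(c) If $\sigma<\infty$, then for either sign

$$\limsup_{N\to\infty}\ \pm\sqrt{\frac N{2\log\log N}}\,\big(\pi_t^N(\phi)-\pi_t(\phi)\big)=\sigma\quad\text{w.p.1}.\tag{8}$$

(d) Let $\sigma<\infty$, and let $N_j$ be random integers, possibly dependent on the seed, such that $N_j/j$ tends to a positive constant in probability. Then $\sqrt{N_j}\,(\pi_t^{N_j}(\phi)-\pi_t(\phi))$ tends to $\mathcal N(0,\sigma^2)$ in distribution.

**PROOF.** See Appendices A and B.

**Remark 1.** For $t=1$ and $\rho_1=1$, parts (a)–(c) are the three classical laws. None of the moment orders can therefore be lowered.

**Remark 2.** Hu *et al.* (2007) regenerate the particles unless

$$\sum_{i=1}^N\rho_s(z_s^i)\ge\gamma_s.\tag{9}$$

By (6), applied at each time, the sum is asymptotic to $NL_s/L_{s-1}$. So w.p.1 the modification is never invoked from some $N$ on. If $p_e$ is bounded, their growth condition makes every $\psi_s$ bounded, and (8) gives the exact pathwise rate.

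One can also enforce (9) by adding particles, in the spirit of Le Gland and Oudjane (2004). Let $N_j$ be the first $N$ for which (9) holds with $\gamma_s=j$ for all $s\le t$. Then $N_j/j\to\max_sL_{s-1}/L_s$, so (a) and, if $\sigma<\infty$, (d) apply. Moreover, w.p.1 only $\mathcal O(n)$ particles are created or altered in total as $N$ runs from $1$ to $n$, see Lemma 3.

Next let $\rho_s^\theta$ and $\phi^\theta$ depend on a point $\theta$ of a compact metric space $\Theta$, with $\mu$ fixed. The point may contain the observations, the inputs and parameters of $f$, $h$ and $p_e$. The same seed is used for every $\theta$.

**H2.** For every path, $\rho_s^\theta$ and $\phi^\theta$ are continuous in $\theta$. For every $\theta$ we have $L_t^\theta>0$, and there is a neighbourhood of $\theta$ such that

$$\mu(\rho_1^+\cdots\rho_s^+)<\infty\quad(s\le t),\qquad\mu(\rho_1^+\cdots\rho_t^+|\phi|^+)<\infty,$$

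where $+$ denotes the supremum over the neighbourhood.

**H3.** $\Theta\subset\mathbb R^d$, and the $\rho_s^\theta$ are bounded by a constant. For some $p>2$ there is a function $M\in L^p(\mu)$ that bounds $|\rho_t^\theta\phi^\theta|$ and is a Lipschitz constant in $\theta$ for $\rho_1^\theta,\dots,\rho_t^\theta$ and $\rho_t^\theta\phi^\theta$.

**Theorem 2.** Consider Algorithm 1 and assume H2.

(a) With probability one, (6) holds uniformly on $\Theta$.

(b) If H3 also holds, then w.p.1

$$\limsup_{N\to\infty}\sqrt{\frac N{2\log\log N}}\ \sup_\theta\big|\pi_t^{N,\theta}(\phi^\theta)-\pi_t^\theta(\phi^\theta)\big|=\sup_\theta\sigma(\theta).\tag{10}$$

(c) Assume H3, and that $L_t^{\hat\theta}-L_t^\theta\ge c|\theta-\hat\theta|^2$ on $\Theta$ for some $\hat\theta\in\Theta$ and $c>0$. If $\hat\theta^N$ maximizes $L_t^{N,\theta}$ to within $1/N$, then w.p.1

$$\hat\theta^N-\hat\theta=\mathcal O\big((\log N/N)^{1/3}\big).\tag{11}$$

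**PROOF.** See Appendices A and C.

**Remark 3.** The null set does not depend on $\theta$. The conclusions thus remain valid when a point of $\Theta$ is selected after seeing the output of the filter, as happens in feedback and in identification. As an example, let $f$, $h$ and $p_e$ be Lipschitz, and let $x_0$ and the $v_s$ have moments of some order $p>2$. Then H2 and H3 hold for the components of $x_t$, on any compact set of input–output records with positive likelihood.

## 4. AN ILLUSTRATION

Multinomial resampling is customarily implemented by *inversion*. One fixes independent uniform numbers $r^i\in(0,1)$ and replaces step 3 by

$$A^i=\min\Big\{j:\ \sum_{l\le j}q_l\ge r^i\sum_{l\le N}q_l\Big\}.\tag{12}$$

For each single pair $(N,\theta)$, this filter has the same distribution as Algorithm 1. A two-step example shows that its pathwise behaviour is quite different.

Let $\omega$ and $v$ be uniform on $(0,1)$, let $\xi=\pm1$ with equal probabilities, and let the three be independent. Put

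$$x_1=(\omega,\xi),\quad x_2=(\omega+v,\xi),\quad\rho_1^\theta=1+\theta\xi,\quad\rho_2^\theta=1,\tag{13}$$

with $\Theta=[0,1/2]$. Up to a common factor, $\rho_1^\theta$ is the likelihood of $y_1=\xi+e_1$ for standard Gaussian noise, with $\theta=\tanh y_1$. The second measurement carries no information.

For $b>1$, let $\phi_b=\{\omega+v\}^{-1/b}$, where braces denote the fractional part and $\phi_b=0$ at integers. This function has moments of all orders below $b$, and H1 and H2 hold.

**Theorem 3.** Apply the filter with resampling rule (12) to the model (13).

(a) If $\theta=0$ and $1<b<2$, then $\limsup_N\pi_2^N(\phi_b)=\infty$ w.p.1.

(b) If $\theta=0$ and $\phi=\cos2\pi(\omega+v)$, so that $\pi_2(\phi)=0$ and $\sigma^2=1/2$, then

$$\limsup_N\sqrt{N/\log N}\ \pi_2^N(\phi)>0\quad\text{w.p.1}.$$

(c) If $1<b<3/2$, then $\sup_\theta\pi_2^{N,\theta}(\phi_b)\to\infty$ in probability.

**PROOF.** See Appendix D.

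Under inversion, then, no moment of order below two ensures convergence, and (8) fails for a bounded function. Part (c) involves only one value of $N$ at a time. For large $N$ and most seeds, there is a measurement $y_1$ in a fixed bounded interval at which the estimate is arbitrarily wrong. Theorem 2 excludes this for Algorithm 1.

## 5. CONCLUDING COMMENTS

With a Poisson seed, the bootstrap filter at a fixed time obeys the classical strong laws under the classical moment orders. Neither a growth condition nor regeneration is needed. The seed cannot improve a single run, but Theorem 3 shows that it matters when runs are compared, enlarged or optimized over.

Our bounds are not uniform in $t$, and only multinomial resampling has been treated. We make no claim about moments of the error, and we have not shown that the exponent in (11) is optimal.

## Appendix A. PROOF OF THE STRONG LAW

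We prove a slightly more general statement.

**Proposition 1.** Let the likelihoods satisfy H2, and let $s\le t$. Let $\psi^\theta\ge0$ be functions of $z_s$, continuous in $\theta$, with $\mu(\rho_1^+\cdots\rho_{s-1}^+\psi^+)<\infty$ on a neighbourhood of each point. Then

$$\sup_\theta|\eta_s^{N,\theta}(\psi^\theta)-\eta_s^\theta(\psi^\theta)|\to0\quad\text{w.p.1}.$$

Theorem 2(a) follows by taking for $\psi$ the functions $\rho_s$ and the positive and negative parts of $\rho_t\phi$. Theorem 1(a) is the case where $\Theta$ is one point.

The proof encloses all filters with nearby $N$ and $\theta$ between two auxiliary systems. Geometric blocks and truncation are used as in (Etemadi 1981). Upper and lower processes driven by common points are familiar from perfect simulation (Kendall and Møller 2000).

**The enclosing systems.** Fix $\lambda>1$ and put $n_k=\lceil\lambda^k\rceil$. In block $k$ we write $n=n_k$ and $m=n_{k+1}$, and suppress the index $k$.

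Fix a compact set $B\subset\Theta$. Superscripts $+$ and $-$ denote the supremum and infimum over $B$, and $G_s^\pm=\rho_1^\pm\cdots\rho_s^\pm$. We take $B$ to be *small*, meaning that $\mu(G_s^-)>0$ and $\mu(G_s^+)<\infty$ for $s\le t$. By dominated convergence, every point has a small closed neighbourhood.

For each index $i\le m$ we construct a finite list $\mathcal C_s^i$ of paths and an integer $\nu_s^i\ge|\mathcal C_s^i|$. The index is *settled* if $i\le n$ and $\nu_s^i=1$. Initially $\mathcal C_1^i=(w_1^i)$ and $\nu_1^i=1$.

Given generation $s$, define for $j\le m$

$$\overline q_j=\max_{c\in\mathcal C_s^j}\rho_s^+(c),\qquad\underline q_j=\begin{cases}\rho_s^-(c),&j\text{ settled, with entry }c,\\0,&\text{otherwise.}\end{cases}$$

If $\underline q=0$, the construction *stops*: all later lists are empty and all later $\nu$ are zero. Otherwise, let $\tau^i$ be the time of the earliest point of $\Pi_{s+1}^i$ below $\underline q$. Let $\mathcal P^i$ be the set of its points below $\overline q$ with time at most $\tau^i$.

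For every $(j,r,\tau)\in\mathcal P^i$ and every $c\in\mathcal C_s^j$ with $r\le\rho_s^+(c)$, enter $(c,w_{s+1}^i)$ in $\mathcal C_{s+1}^i$. Put

$$\nu_{s+1}^i=\sum_{(j,r,\tau)\in\mathcal P^i}\nu_s^j.$$

The point at time $\tau^i$ always contributes an entry, and its label is settled. Hence $\nu_{s+1}^i=1$ exactly when $\mathcal P^i$ consists of this point.

As long as the construction has not stopped,

$$z_s^i(N,\theta)\in\mathcal C_s^i\qquad(i\le m,\ n\le N\le m,\ \theta\in B).\tag{A.1}$$

Indeed, if this holds at time $s$, the actual weights, extended by zero for $j>N$, lie between $\underline q$ and $\overline q$. The point selected in step 3 then belongs to $\mathcal P^i$, and the resulting path is entered in the list.

For $\psi\ge0$ and integers $a\ge0$, define

$$U_s^a(\psi)=\frac1n\sum_{i\le m}(\nu_s^i)^a\sum_{c\in\mathcal C_s^i}\psi(c),\qquad S_s(\psi)=\frac1n\sum_{i\text{ settled}}\ \sum_{c\in\mathcal C_s^i}\psi(c).$$

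Let $\mathcal F_s$ be generated by the entire seed up to time $s$. Denote by $\hat U_s^a$ and $\hat S_s$ the conditional expectations given $\mathcal F_{s-1}$. Given $\mathcal F_{s-1}$, different indices $i$ contribute independent terms. Since $\mathcal F_{s-1}$ does not depend on $k$, the Borel–Cantelli lemma can be applied conditionally on it, and we do so without further comment.

Finally, put $K\psi(z_s)=\mathrm E\,\psi(z_s,w_{s+1})$. The letter $C$ denotes nonrandom constants that do not depend on $k$.

**Lemma 1.** If $S_s(\rho_s^-)>0$, then for $\psi\ge0$

$$\hat U_{s+1}^0(\psi)=\frac mn\,\frac{U_s^0(\rho_s^+K\psi)}{S_s(\rho_s^-)},\qquad\hat S_{s+1}(\psi)\ge\frac{S_s(\rho_s^-K\psi)}{U_s^0(\rho_s^+)},\tag{A.2}$$

$$\hat U_{s+1}^a(\psi)\le C_a\frac mn\Big(1+\frac{U_s^a(\rho_s^+)}{S_s(\rho_s^-)}\Big)^a\,\frac{U_s^a(\rho_s^+K\psi)}{S_s(\rho_s^-)}.\tag{A.3}$$

**Proof.** Condition on $\mathcal F_s$. An index $i\le n$ becomes settled with parent $j$ with probability $\underline q_j/\sum_l\overline q_l$. Since $\sum_l\overline q_l\le nU_s^0(\rho_s^+)$, the bound on $\hat S_{s+1}$ follows.

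Put $\Lambda=\sum_j\underline q_j=nS_s(\rho_s^-)$ and $\int H=\sum_j\int_0^{\overline q_j}H(j,r)\,dr$. The time $\tau^i$ is exponential with rate $\Lambda$. The label and height of the point at that time are uniform below $\underline q$. The points between $\underline q$ and $\overline q$ form a Poisson process. These three objects are independent, and $\mathrm E(\tau^i)^l=l!\,\Lambda^{-l}$. Consequently, for nonnegative functions of label and height,

$$\mathrm E\sum_{\substack{p_1,\dots,p_l\in\mathcal P^i\\ \text{distinct}}}H_1(p_1)\cdots H_l(p_l)\le\frac{l!}{\Lambda^l}\prod_{j=1}^l\int H_j,\tag{A.4}$$

with equality for $l=1$. To see this, split each integral into the part below $\underline q$ and the part above it. Tuples that avoid the last point contribute $l!\,\Lambda^{-l}$ times the product of the upper parts. Tuples with the last point in position $j$ contribute $(l-1)!\,\Lambda^{-l}$ times the same product, with its $j$th factor replaced by the lower part.

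Now take $V(j,r)=\nu_s^j$ and $H(j,r)=\sum_{c\in\mathcal C_s^j}1\{r\le\rho_s^+(c)\}K\psi(c)$. Integrating out $w_{s+1}^i$ gives

$$\hat U_{s+1}^a(\psi)=\frac mn\,\mathrm E\Big[\Big(\sum_{\mathcal P^i}V\Big)^a\sum_{\mathcal P^i}H\Big].$$

We have $\int V^aH=nU_s^a(\rho_s^+K\psi)$ and $\int V^a\le nU_s^a(\rho_s^+)$. The case $a=0$ is (A.4) with $l=1$. For $a\ge1$, expand the product, group equal points and apply (A.4). Since $V\ge1$, every power of $V$ that occurs is at most $V^a$, which gives (A.3). □

Define $\alpha_1=\lambda$, $\beta_1=1$ and

$$\alpha_{s+1}=\frac{\lambda\alpha_s}{\beta_s\,\mu(G_s^-)},\qquad\beta_{s+1}=\frac{\beta_s}{\alpha_s\,\mu(G_s^+)}.\tag{A.5}$$

**Lemma 2.** Let $s\le t$ and $a\ge0$. For given nonnegative functions $\psi$ and $\chi_k$, the following hold w.p.1.

(i) If $\sum_k\mu(G_{s-1}^+\chi_k)<\infty$, then $\sum_kU_s^a(\chi_k)<\infty$.

(ii) $\limsup_kU_s^a(\psi)\le C\mu(G_{s-1}^+\psi)$. The constant does not depend on $\psi$ and is bounded for $1<\lambda\le2$. For $a=0$ it can be taken as $\alpha_s$.

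(iii) $\liminf_kS_s(\psi)\ge\beta_s\,\mu(G_{s-1}^-\psi)$.

The same statements hold for $\hat U_s^a$ and $\hat S_s$. In particular, the construction stops for only finitely many $k$.

**Proof.** We use induction on $s$, for all $a$ simultaneously.

(1). For $s=1$ we have $\hat U_1^a=(m/n)\mu$ and $\hat S_1=\mu$, so the statements with hats hold. Suppose the lemma holds at time $s-1$. Then $S_{s-1}(\rho_{s-1}^-)$ is eventually bounded away from zero and $U_{s-1}^a(\rho_{s-1}^+)$ is bounded. Lemma 1 and the identity $\mu(G_{s-2}^\pm\rho_{s-1}^\pm K\psi)=\mu(G_{s-1}^\pm\psi)$ give the statements with hats at time $s$. It remains to remove the hats.

(2). A nonnegative variable with finite conditional expectation is finite. This proves (i).

(3). For (ii), assume $\mu(G_{s-1}^+\psi)<\infty$ and put $\psi'=\psi1\{\psi\le n\}$. Since $n_k$ grows geometrically,

$$\sum_kn\,1\{\psi>n\}\le C\psi,\qquad\sum_k\psi'^2/n\le C\psi.$$

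By (i), the integer $nU_s^0(1\{\psi>n\})$ is eventually zero, and then $U_s^a(\psi)=U_s^a(\psi')$. By independence, the Cauchy–Schwarz inequality and $|\mathcal C_s^i|\le\nu_s^i$,

$$\operatorname{Var}\big(U_s^a(\psi')\,|\,\mathcal F_{s-1}\big)\le\hat U_s^{2a+1}(\psi'^2/n).$$

This is summable by step (1). Hence $U_s^a(\psi')-\hat U_s^a(\psi')\to0$, and (ii) follows.

(4). For bounded $\psi$, the conditional variance of $S_s(\psi)$ is at most $(\sup\psi)^2/n$. Thus $S_s(\psi)-\hat S_s(\psi)\to0$. Monotone convergence extends (iii) to all $\psi\ge0$. □

**Proof of Proposition 1.** By (A.1), for large $k$, $n\le N\le m$ and $\theta\in B$,

$$\frac nmS_s(\psi^-)\le\eta_s^{N,\theta}(\psi^\theta)\le U_s^0(\psi^+).$$

By Lemma 2, the middle term is asymptotically confined, uniformly on $B$, to the interval

$$\big[\lambda^{-1}\beta_s\,\mu(G_{s-1}^-\psi^-),\ \alpha_s\,\mu(G_{s-1}^+\psi^+)\big].$$

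Let $\lambda\downarrow1$ and let $B$ shrink to a point $\theta_0$. Dominated convergence and (A.5) show that $\alpha_s$ and $\beta_s$ tend to $1/L_{s-1}^{\theta_0}$. Both endpoints thus tend to $\eta_s^{\theta_0}(\psi^{\theta_0})$, which is continuous in $\theta_0$.

So for each $\varepsilon>0$, every point has a neighbourhood on which the limit superior of the uniform error is at most $\varepsilon$, w.p.1. Take a finite subcover and let $\varepsilon\downarrow0$ along a sequence. □

## Appendix B. PROOF OF THEOREM 1(b)–(d)

Here $B$ is one point. We use two published inequalities, in which $C$ is an absolute constant.

*Mean central limit theorem* (Chen *et al.* 2011). Let $X_1,\dots,X_n$ be independent, identically distributed and centred, with variance $v>0$. The quantile coupling with a standard normal variable $\Gamma$ satisfies

$$\mathrm E\Big|\frac{\sum X_i}{\sqrt{nv}}-\Gamma\Big|\le\frac{C\,\mathrm E|X_1|^3}{v^{3/2}\sqrt n}.\tag{B.1}$$

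*Fuk–Nagaev inequality* (Einmahl and Li 2008). Let $X_i$ be independent centred vectors in a finite-dimensional space with the maximum norm. If every coordinate of $\sum X_i$ has variance at most $v$, then for $x>0$

$$P\Big(\big\|\textstyle\sum X_i\big\|\ge2\mathrm E\big\|\sum X_i\big\|+x\Big)\le e^{-x^2/(3v)}+Cx^{-3}\sum\mathrm E\|X_i\|^3.\tag{B.2}$$

Put

$$R_s(N;\psi)=\sum_{i\le N}\big(\psi(z_s^i(N))-\mathrm E[\psi(z_s^i(N))|\mathcal F_{s-1}]\big).$$

For large $N$ no weight vector vanishes. By induction on $s$, the particles then avoid any given $\eta_s$-null set w.p.1, so functions need only be defined $\eta_s$-almost everywhere.

**Lemma 3.** Suppose the construction has not stopped before time $s$. As $N$ runs from $n$ to $m$, the pair $(1\{i\le N\},z_s^i(N))$ changes at most $2^{s-1}\nu_s^i$ times. For bounded $\psi$, the quantity

$$\Delta_s(\psi)=\max_{n\le N\le m}|R_s(N;\psi)-R_s(n;\psi)|$$

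satisfies, with $C$ depending only on $s$,

$$\mathrm E[\Delta_s(\psi)^2|\mathcal F_{s-1}]\le Cn\,(\hat U_s^1-\hat S_s)(\psi^2).\tag{B.3}$$

The total number of changes in a block is thus at most $2^{s-1}nU_s^1(1)=\mathcal O(n)$, as used in Remark 2.

**Proof.** The count is clear for $s=1$. The path $z_{s+1}^i(N)$ depends on $N$ only through the pairs at time $s$ whose indices are labels in $\mathcal P^i$. The new pair therefore changes at most $1+2^{s-1}\nu_{s+1}^i\le2^s\nu_{s+1}^i$ times.

For $i\le m$ put

$$Y_i(N)=1\{i\le N\}\psi(z_s^i(N))-1\{i\le n\}\psi(z_s^i(n)),\qquad Y_i^*=\max_N|Y_i(N)|.$$

By (A.1),

$$Y_i^*\le2\max_{c\in\mathcal C_s^i}|\psi(c)|\ 1\{i\text{ not settled}\}.\tag{B.4}$$

Let $J_i(N)$ count the jumps of $Y_i$ up to $N$, and put $W(N)=\sum_i(Y_i^*)^2J_i(N)$. This function is nondecreasing, $W(n)=0$, and

$$\sum_i\big(Y_i(N)-Y_i(N')\big)^2\le4|W(N)-W(N')|.$$

Hence the vectors $(Y_i(N))_i$ can be covered by $1+4\varepsilon^{-2}$ Euclidean balls of radius $\varepsilon\sqrt{W(m)}$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner 1996, Sections 2.2–2.3) give

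$$\mathrm E[\Delta_s(\psi)^2|\mathcal F_{s-1}]\le C\,\mathrm E[W(m)|\mathcal F_{s-1}].$$

Finally, $W(m)\le2^{s+1}n(U_s^1-S_s)(\psi^2)$ by (B.4). □

**Proposition 2.** Let $0<L_s<\infty$ for $s\le t$. Let $\chi_s\in L^p(\eta_s)$ be arbitrary, and put $T(N)=\sum_sR_s(N;\chi_s)$.

If $1<p<2$, then $T(N)=o(N^{1/p})$ w.p.1.

If $p=2$ and $\varsigma^2=\sum_s\operatorname{Var}_{\eta_s}\chi_s$, then

$$\limsup_N\pm T(N)/\sqrt{2N\log\log N}=\varsigma\quad\text{w.p.1},$$

and $T(N_j)/\sqrt{N_j}$ tends to $\mathcal N(0,\varsigma^2)$ in distribution for $N_j$ as in Theorem 1(d).

**Proof.** We may assume that $\eta_s(\chi_s)=0$, and omit terms with $\chi_s=0$ almost everywhere. If no term remains, there is nothing to prove.

(1). *Truncation.* In block $k$, put $\chi_s'=\chi_s1\{|\chi_s|^p\le n\}$. We have $\sum_kn^{1-1/p}|\chi_s-\chi_s'|\le C|\chi_s|^p$. By (A.1) and Lemma 2(i),

$$\max_{n\le N\le m}|R_s(N;\chi_s-\chi_s')|\le n(U_s^0+\hat U_s^0)(|\chi_s-\chi_s'|)=o(n^{1/p}).\tag{B.5}$$

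(2). *The case $p<2$.* The conditional variance of $R_s(n;\chi_s')$ is at most $n\hat U_s^0(\chi_s'^2)$. Together with (B.3), this gives for large $k$

$$n^{-2/p}\,\mathrm E\Big[\max_{n\le N\le m}R_s(N;\chi_s')^2\Big|\mathcal F_{s-1}\Big]\le C\,\hat U_s^1(n^{1-2/p}\chi_s'^2).$$

Since $\sum_kn^{1-2/p}\chi_s'^2\le C|\chi_s|^p$, the right side is summable by Lemma 2(i). With (B.5), this proves the first claim.

From now on $p=2$. Then $\sum_kn^{-1/2}|\chi_s'|^3\le C\chi_s^2$, so

$$\sum_kn^{-1/2}\,\hat U_s^0(|\chi_s'|^3)<\infty\quad\text{w.p.1}.\tag{B.6}$$

(3). *Variation within a block.* Let $\lambda\le2$ and put

$$\delta=\lambda-1+\max_s(\alpha_s-\beta_s)\,\mu(G_{s-1}\chi_s^2).$$

This is positive and tends to zero as $\lambda\downarrow1$. By Lemma 2, eventually $(\hat U_s^0-\hat S_s)(\chi_s^2)\le\delta$. The Cauchy–Schwarz inequality then gives

$$(\hat U_s^1-\hat S_s)(\chi_s^2)\le\big(\delta\,\hat U_s^2(\chi_s^2)\big)^{1/2}.$$

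Thus, for large $k$ and with $C$ independent of $\lambda$,

$$\mathrm E[\Delta_s(\chi_s')^2|\mathcal F_{s-1}]\le Cn\sqrt\delta.\tag{B.7}$$

Apply (B.2) to the centred vectors $Y_i$ formed with $\chi_s'$. By (B.4) we may take $v=4n\delta$. For $x=\sqrt{24n\delta\log k}$, the first term of (B.2) is $k^{-2}$, and the second is summable by (B.6). Hence

$$\limsup_k\frac{\Delta_s(\chi_s')}{\sqrt{n\log k}}\le\sqrt{24\delta}\quad\text{w.p.1}.\tag{B.8}$$

(4). *Gaussian approximation at the block ends.* Let $\lambda>1$ be arbitrary. Take nonrandom sets $I_k\subset\{1,\dots,n_k\}$ with $|I_k|/n_k\to c>0$. Let $T_k$ be $T(n_k)$ with every sum over $i$ restricted to $I_k$. Let $X_{s,k}$ be $R_s(n_k;\chi_s')$, restricted in the same way.

Given $\mathcal F_{s-1}$, the terms of $X_{s,k}$ are independent and identically distributed. Their variance $v_{s,k}$ tends to $\eta_s(\chi_s^2)>0$ w.p.1. This is immediate for $s=1$. For $s>1$, apply Theorem 1(a) at time $s-1$ to $K\chi_s$, $K(\chi_s^2)$ and $K(\chi_s^21\{|\chi_s|>l\})$, $l=1,2,\dots$.

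Couple $X_{s,k}$ to a standard normal variable $\Gamma_{s,k}$ by the conditional quantile transform. Atoms are split using new independent uniform variables, which are included in $\mathcal F_s$. By (B.1) and (B.6),

$$\frac{X_{s,k}}{\sqrt{|I_k|v_{s,k}}}-\Gamma_{s,k}\to0\quad\text{w.p.1}.$$

Each $\Gamma_{s,k}$ is $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$. Therefore

$$\Gamma_k=\varsigma^{-1}\sum_s\eta_s(\chi_s^2)^{1/2}\,\Gamma_{s,k}$$

is standard normal. If the $I_k$ are disjoint, the $\Gamma_{s,k}$ are also conditionally independent over $k$, and so the $\Gamma_k$ are independent.

Since $\Gamma_{s,k}=\mathcal O(\sqrt{\log k})$ w.p.1, we conclude from (B.5) that

$$T_k/\sqrt{cn_k}-\varsigma\Gamma_k\tag{B.9}$$

tends to zero in probability and is $o(\sqrt{\log k})$ w.p.1.

(5). *The iterated logarithm.* Note that $\log\log n_k\sim\log k$. Standard normal variables satisfy $\limsup\pm\Gamma_k/\sqrt{2\log k}\le1$, with equality if they are independent.

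Take $I_k=\{1,\dots,n_k\}$, combine (B.5), (B.8) and (B.9), and let $\lambda\downarrow1$. This gives the upper bound $\varsigma$.

Next, split $\{1,\dots,n_k\}$ into $\{1,\dots,n_{k-1}\}$ and $\{n_{k-1}+1,\dots,n_k\}$. The latter sets are disjoint. Step (4), applied to both families, gives

$$\limsup_k\frac{\pm T(n_k)}{\sqrt{2n_k\log k}}\ge\varsigma\big(\sqrt{1-1/\lambda}-\sqrt{1/\lambda}\big).$$

Letting $\lambda\to\infty$ gives the lower bound.

(6). *Random $N$.* Let $N_j/j\to c$ in probability, and fix $\lambda\le2$. Choose $k=k(j)$ with $n_{k+1}\le cj<n_{k+2}$. With probability tending to one, $n_k\le N_j\le n_{k+3}$. By (B.5) and (B.7),

$$\limsup_jP\big(|T(N_j)-T(n_k)|>\varepsilon\sqrt{n_k}\big)\le C\sqrt\delta/\varepsilon^2.$$

By (B.9), $T(n_k)/\sqrt{n_k}$ tends to $\mathcal N(0,\varsigma^2)$. Also $n_{k+3}/n_k\to\lambda^3$. Letting $\lambda\downarrow1$ completes the proof. □

**Proof of Theorem 1(b)–(d).** Let $\mu(G_t|\chi|)<\infty$ and put $\chi_s=\mu(\rho_s\cdots\rho_t\chi|z_s)$. Since $\chi_{s-1}=\rho_{s-1}K\chi_s$, the following standard sum telescopes:

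$$L_t^N\pi_t^N(\chi)-\mu(G_t\chi)=\frac1N\sum_{s=1}^tL_{s-1}^N\,R_s(N;\chi_s).\tag{B.10}$$

For $\chi=\phi-\pi_t(\phi)$, it becomes

$$\pi_t^N(\phi)-\pi_t(\phi)=\frac1N\sum_{s=1}^t\frac{L_{s-1}^NL_t}{L_{s-1}L_t^N}\,R_s(N;\psi_s).\tag{B.11}$$

The coefficients tend to one w.p.1. Proposition 2, applied to each term separately, allows us to replace them by one. Applied to the whole sum, it then gives (b), (c) and (d). □

## Appendix C. PROOF OF THEOREM 2(b)–(c)

Assume H2 and H3. Let $B$ be small and $\lambda=2$, so that $n=2^k$. For points $\zeta=(N,\theta)$ of $\{n,\dots,2n\}\times B$, use the distance

$$\max\{|N-N'|/n,\ |\theta-\theta'|\}.$$

**Lemma 4.** Let $\chi^\theta$ be functions of $z_s$ with

$$|\chi^\theta|\le\Psi,\qquad|\chi^\theta-\chi^{\theta'}|\le|\theta-\theta'|^\epsilon\,\Psi'.$$

Here $0<\epsilon\le1$, $\Psi'\in L^2(\mu)$, and either $\Psi\in L^p(\mu)$ with $2<p<\infty$, or $\Psi$ is constant and $p=\infty$. Put $\kappa=\min\{\epsilon,\frac12-\frac1p\}$, and let $R(\zeta)$ be $R_s(N;\chi^\theta)$ for the filter with parameter $\theta$. Then w.p.1, for all large $k$, all integers $l\ge0$ and all $\zeta,\zeta'$ at distance at most $2^{-l}$,

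$$|R(\zeta)-R(\zeta')|\le C2^{-\kappa l}\sqrt{n(l+\log k)}+Cn^{1/p}k^2.\tag{C.1}$$

**Proof.** Put $l^*=\lceil k/\epsilon\rceil$. For each $l\le l^*$, choose a $2^{-l}$-net with at most $C2^{l(d+1)}$ points. A *cell* of level $l$ is a closed ball of radius $3\cdot2^{-l}$ about a point of this net. It has the form $\{N_1,\dots,N_2\}\times B'$. There are at most $n^C$ cells.

(1). *Most paths are constant on a cell.* Fix a cell of level $l$, and call every index $i\le2n$ *steady* at time 1.

At time $s'$, consider a steady index $j\le N_1$. Let $q_j^-$ and $q_j^+$ be the infimum and supremum over $B'$ of $\rho_{s'}^\theta$ along its path. For the other $j\le N_2$, let $q_j^-=0$ and let $q_j^+$ be the bound on the likelihood. Index $i$ is steady at time $s'+1$ if the earliest point of $\Pi_{s'+1}^i$ below $q^+$ is below $q^-$. By induction, a steady index has the same path throughout the cell.

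Let $D_{s'}$ count the indices that are not steady, and put $M_{s'}=\mu(M|z_{s'})$. By (A.1) and Lemma 2, for large $k$ and all cells,

$$\sum_jq_j^+\ge nS_{s'}(\rho_{s'}^-)\ge n/C,$$

$$\sum_j(q_j^+-q_j^-)\le CD_{s'}+Cn2^{-l}\big(1+U_{s'}^0(M_{s'})\big)\le C(D_{s'}+n2^{-l}).$$

Given $\mathcal F_{s'}$, the count $D_{s'+1}$ is thus binomial with mean at most $C(D_{s'}+n2^{-l})$. A binomial variable exceeds twice its mean plus $x$ with probability at most $e^{-x}$. Take $x=Ck$, sum over cells and use induction on $s'$. It follows that, w.p.1 for large $k$ and all cells,

$$P(i\text{ is not steady at time }s\,|\,\mathcal F_{s-1})\le C(2^{-l}+k/n).\tag{C.2}$$

(2). *Oscillation of one term.* Suppose $p<\infty$. By Lemma 2, eventually $U_s^0(\Psi^p)$ and $\hat U_s^0(\Psi^p)$ are at most a constant $C_0$. No list entry then has $\Psi>H$, where $H=(C_0n)^{1/p}$. Multiplying $\chi^\theta$ by $1\{\Psi\le H\}$ changes $R$ by at most $nC_0H^{1-p}=H$, and we make this replacement. For $p=\infty$, take $H=\Psi$.

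Let $\Psi_i$ and $\Psi_i'$ be the maxima of $\Psi$ and $\Psi'$ over $\mathcal C_s^i$. On a cell of level $l$, the oscillation of $1\{i\le N\}\chi^\theta(z_s^i(N,\theta))$ is at most

$$O_i=\min\big\{2H,\ C2^{-\epsilon l}\Psi_i'+2\Psi_i\,1\{i\text{ not steady, or }N_1<i\le N_2\}\big\}.$$

Hölder's inequality, Lemma 2 and (C.2) give, for $a=1,2$,

$$\sum_{i\le2n}\mathrm E[O_i^a|\mathcal F_{s-1}]\le Cn\big(2^{-a\epsilon l}+(2^{-l}+k/n)^{1-a/p}\big).\tag{C.3}$$

(3). *Chaining.* Consider a sum of independent centred terms, each bounded by $4H$, with total variance $v$. By Bernstein's inequality, its modulus is at most $C(\sqrt{vx}+Hx)$, except with probability $2e^{-x}$.

Apply this with $x=C(l+\log k)$ to each pair of net points of level $l$ or $l+1$ in a common cell of level $l$. For $C$ large, the exceptional probabilities have sum $\mathcal O(k^{-2})$. By (C.3), all these pairs therefore eventually satisfy

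$$|R(\zeta)-R(\zeta')|\le C2^{-\kappa l}\sqrt{n(l+\log k)}+Cn^{1/p}k.$$

On a cell of level $l^*$, the oscillation of $R$ is at most $\sum_i(O_i+\mathrm E[O_i|\mathcal F_{s-1}])$. By (C.3) and Bernstein's inequality with $x=Ck$, this is eventually at most $Cn^{1/p}k$ for all such cells.

For $l\le l^*$, join each of $\zeta,\zeta'$ to its nearest net points at levels $l^*,l^*-1,\dots,l$, and join the two points of level $l$. Summing over these $\mathcal O(k)$ links gives (C.1). For $l>l^*$, both points lie in one cell of level $l^*$. □

**Proof of Theorem 2(b).** We may assume that $M\ge1$ and $p<\infty$. Under H3, the numbers $L_s^\theta$ and $\pi_t^\theta(\phi^\theta)$ are Lipschitz in $\theta$, and $L_t^\theta$ is bounded away from zero.

The integrand defining $\psi_s^\theta$ in (5), including the factor in front, is bounded by $CM$ and has Lipschitz constant $CM^2$. It therefore has Hölder constant $CM^{1+\epsilon}\in L^2(\mu)$ for the exponent $\epsilon=\min\{1,p/2-1\}$. So Lemma 4 applies to $\psi_s^\theta$.

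Cover $\Theta$ by finitely many small sets, and choose a finite $2^{-l}$-net in each. Apply Proposition 2 at the net points and (C.1) elsewhere. This gives

$$\limsup_N\frac{\sup_\theta|\sum_sR_s(N;\psi_s^\theta)|}{\sqrt{2N\log\log N}}\le\sup_\theta\sigma(\theta)+C2^{-\kappa l}.$$

In the same way, each term is $\mathcal O(\sqrt{N\log\log N})$ uniformly in $\theta$. The coefficients in (B.11) tend to one uniformly, by Proposition 1. Letting $l\to\infty$ gives the upper bound in (10). The lower bound follows from (8), along a sequence of points where $\sigma(\theta)$ approaches its supremum. □

**Proof of Theorem 2(c).** Put $\chi_s^\theta=\mu(\rho_s^\theta\cdots\rho_t^\theta|z_s)$. Both $\chi_s^\theta$ and $L_{s-1}^\theta\chi_s^\theta$ satisfy Lemma 4 with $p=\infty$ and $\epsilon=1$, so $\kappa=1/2$.

As above, (B.10) with $\chi=1$, applied at every time up to $t$, gives $L_s^{N,\theta}-L_s^\theta=\mathcal O(\sqrt{\log\log N/N})$ uniformly. Inserting this in (B.10) gives, again uniformly,

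$$L_t^{N,\theta}-L_t^\theta=\frac1N\sum_sR_s(N;L_{s-1}^\theta\chi_s^\theta)+\mathcal O\Big(\frac{\log\log N}N\Big).$$

By part (a), $\delta_N=|\hat\theta^N-\hat\theta|$ tends to zero, so both points eventually lie in one small set. Whenever $\delta_N\ge1/N$, the growth condition, the definition of $\hat\theta^N$ and (C.1) give

$$c\,\delta_N^2\le C\sqrt{\frac{\delta_N\log N}N}+C\frac{\log^2N}N.$$

This balance, familiar from (Kim and Pollard 1990), implies (11). □

## Appendix D. PROOF OF THEOREM 3

Particle $i$ at time 2 has phase $\{\omega^{A^i}+v^i\}$. The ancestors depend only on the $\xi^j$ and the $r^i$. For distinct pairs $(j,i)$, the variables $\{\omega^j+v^i\}$ are uniform and pairwise independent. So if $E$ is a set of pairs determined by the $\xi^j$ and $r^i$, Chebyshev's inequality gives, for $0<x<1$,

$$P\big(\{\omega^j+v^i\}>x\text{ for all }(j,i)\in E\ \big|\ E\big)\le\frac1{|E|x}.\tag{D.1}$$

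We also use that events whose probabilities tend to one occur infinitely often w.p.1.

**Part (a).** For $\theta=0$ we have $A^i(N)=\lceil Nr^i\rceil$. With probability tending to one, at least $n/3$ of the indices $i\le n$ have $r^i\ge1/2$. Each of them has at least $n/2$ different ancestors as $N$ runs from $n$ to $2n$. At least $n^2/6$ pairs therefore occur.

Take $b<b'<2$ and $x=n^{-b'}$ in (D.1). With probability tending to one,

$$\max_{n\le N\le2n}\pi_2^N(\phi_b)\ge\tfrac12n^{b'/b-1},$$

and the right side tends to infinity.

**Part (b).** Let $\mathcal I=\{n+2l:0\le l<\lfloor n^{1/4}\rfloor\}$. For $N\in\mathcal I$, put

$$X_N=\sum_{i\le n}\cos2\pi(\omega^{A^i(N)}+v^i).$$

This differs from $N\pi_2^N(\phi)$ by at most $2n^{1/4}$. Given the $\omega^j$ and $r^i$, the variance of $X_N-X_{N'}$ is

$$V_{N,N'}=\sum_{i\le n}\big(1-\cos2\pi(\omega^{A^i(N)}-\omega^{A^i(N')})\big).$$

For $N\ne N'$, the two ancestors differ whenever $r^i\ge1/2$. Hence $\mathrm EV_{N,N'}\ge n/2$.

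Given the $r^i$, the cosines with different ancestors are centred. Two of them are uncorrelated unless they involve the same unordered pair of ancestors, which for distinct indices has probability at most $2/n$. Thus $\operatorname{Var}V_{N,N'}\le4n$. There are at most $\sqrt n$ pairs $N\ne N'$, so with probability tending to one, $V_{N,N'}\ge n/4$ for all of them.

Condition on values of the $\omega^j$ and $r^i$ with this property. Following Chatterjee (2005), replace the vectors $(\cos2\pi v^i,\sin2\pi v^i)$ one at a time by Gaussian vectors with the same mean and covariance. The function

$$F(X)=n^{1/3}\log\sum_{N\in\mathcal I}\exp(n^{-1/3}X_N)$$

differs from $\max_NX_N$ by at most $n^{1/3}\log n$. Its third derivative in a direction $z$ is at most $8n^{-2/3}\|z\|_\infty^3$ in modulus. By Taylor's formula, the $n$ replacements change $\mathrm E\max_NX_N$ by $\mathcal O(n^{1/3}\log n)$.

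Sudakov's inequality (van der Vaart and Wellner 1996, Appendix A.2) now gives $\mathrm E\max_NX_N\ge c\sqrt{n\log n}$ for some $c>0$. Each $v^i$ changes the maximum by at most 2, so its conditional variance is $\mathcal O(n)$. Hence $\max_NX_N\ge\frac c2\sqrt{n\log n}$ with probability tending to one, which proves (b).

**Part (c).** Let $\Xi(x)$, $0\le x\le N$, interpolate the partial sums of the $\xi^j$ linearly. Then $A^i=\lceil X_\theta^i\rceil$, where

$$X_\theta^i+\theta\,\Xi(X_\theta^i)=r^i\big(N+\theta\,\Xi(N)\big).$$

The map $x\mapsto x+\theta\,\Xi(x)$ has slope between $1/2$ and $3/2$. Hence $X_\theta^i$ is continuous in $\theta$, and

$$|X_{1/2}^i-X_0^i|\ge\tfrac13\,|\Xi(Nr^i)-r^i\,\Xi(N)|.$$

By the central limit theorem, the right side divided by $\sqrt N$ has a limit distribution with no atom at zero.

Choose $b<b'<b''<3/2$. By Markov's inequality, with probability tending to one, at least $N/2$ indices have at least $N^{b''-1}$ different ancestors as $\theta$ ranges over $\Theta$. At least $N^{b''}/2$ pairs then occur. Taking $x=N^{-b'}$ in (D.1) shows that

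$$\sup_\theta\pi_2^{N,\theta}(\phi_b)\ge N^{b'/b-1}$$

with probability tending to one. □
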